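\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Conditional Feature Importance without rates:\\ Validity, Optimal Power and the Gaussian Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Permutation Importance (CPI) resamples a feature by regressing it on the others and permuting the residuals. When the feature carries an additive independent innovation, a consistent regression drives the CPI of a null feature to zero. Tests of importance ask for much more, namely a convergence rate for the sampler, the model, or their product. We determine exactly what can be tested from consistency alone.

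The answer is governed by the complex zeros of the moment generating function of the innovation, which single out a \textbf{visible} part of the Total Sobol Index. We introduce \textbf{Spectral-CPI}, whose type-I error is at most $\alpha+O(n^{-1/4})$ once the regression error is below a constant, whatever the predictive model. For every sub-Gaussian innovation, its local power approaches that of an oracle facing the visible part, and \textbf{no test can do better}. Nothing is visible if and only if the innovation is Gaussian. Everything is visible for uniform, truncated Gaussian or finitely supported innovations: there, a consistent sampler is as good as an exact one. Finally, for indecomposable innovations, the same power is reached by a test that remains valid when the sampler and the model are \textbf{both wrong}.
\end{abstract}

\section{Introduction}

A scientist who has trained a good predictor often wants to know which inputs carry information that the others do not. Conditional Feature Importance \citep{strobl} addresses this by redrawing one feature given the rest and recording the change in the loss. The conditional distribution is unknown, so the draw comes from a fitted sampler. Conditional Permutation Importance (CPI, \citealp{chamma}) uses a simple one: a regression of the feature on the others, plus a permuted residual.

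\citet{source} justified this sampler for features that equal a function of the other inputs plus an independent \emph{innovation}. If the regression is consistent, the sampler converges in Wasserstein distance. They also proved a double robustness property: the CPI of a null feature vanishes if the sampler is consistent, or if the model eventually ignores the feature. Neither statement involves a rate. This matters, since the rate of a black-box learner is rarely known.

Their type-I error bound is of a different kind. It involves a total variation distance over the whole test sample, and typically needs a sampler that is accurate to $o(n^{-1/2})$. Doubly robust tests only move this requirement to a product of two errors. A basic question is left open: \emph{does a merely consistent sampler allow valid inference on feature importance, and at what cost in power?}

We answer it for all sub-Gaussian innovations. Our contributions are the following.
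\begin{itemize}
\item We split the Total Sobol Index into a \emph{visible} and a hidden part. The visible part always vanishes for Gaussian innovations, and only for them. It is the whole index for a large class of bounded innovations (Theorem~\ref{th:space}).
\item We construct \emph{Spectral-CPI}. Its type-I error bound does not depend on the sampler's error, provided this error is below a constant. It needs no accurate model and no knowledge of the innovation law (Theorem~\ref{th:level}).
\item Our main result is the \emph{exact optimal local power} among all tests that rely on consistency alone. It is the oracle power, with the index replaced by its visible part (Theorem~\ref{th:main}).
\item We give a version that is valid with no accuracy assumption at all, and that loses no power when the innovation is indecomposable (Theorem~\ref{th:free}).
\end{itemize}
All proofs are given in the appendix.

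\section{Framework}
\subsection{Setting}

We study one feature $X^j$ and write $Z=X^{-j}$ for the others. The test set consists of $n$ i.i.d.\ copies of $(X^j,Z,y)$. We condition on the training data, so that fitted functions are deterministic. They may depend on $n$. Let $m=\E[y\mid X^j,Z]$ and $m_{-j}=\E[y\mid Z]$. The Total Sobol Index (TSI) for the quadratic loss is
\[
\psi=\E\big[(m-m_{-j})^2\big],
\]
and the feature is \emph{null} if $\psi=0$. This includes the case $X^j\indep y\mid Z$.

A variable $V$ is \emph{$K$-sub-Gaussian} if $\E e^{V^2/K^2}\le2$. Since $t|v|\le v^2/K^2+K^2t^2/4$, this implies
\begin{equation}\label{eq:subg}
\E e^{t|V|}\le 2e^{K^2t^2/4}\qquad(t\ge0).
\end{equation}
We use the structural assumption of \citet{source}, for the tested feature only, with a tail condition.

\begin{assumption}[Additive innovation]\label{ass}
$X^j=\nu(Z)+\eps$ with $\eps\indep Z$. The law $\mu$ of $\eps$ is centered, nondegenerate and sub-Gaussian.
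\end{assumption}

The CPI sampler adds a permuted residual to a fitted regression $\wh\nu(Z)$. We denote its error and its residual by
\[
\Delta=\nu-\wh\nu,\qquad R=X^j-\wh\nu(Z)=\eps+\Delta(Z).
\]
Let $\mathcal D(K,\delta)$ be the set of errors such that $\Delta(Z)$ is $K$-sub-Gaussian and $\E\Delta(Z)^2\le\delta^2$. The tail condition holds, for example, when $\nu$ and $\wh\nu$ are bounded. Let $\mathcal P_0(K,\delta)$ be the set of null distributions satisfying Assumption~\ref{ass} with a $K$-sub-Gaussian $\eps$, $\Delta\in\mathcal D(K,\delta)$ and $\E y^8\le K^8$. No regularity is imposed on $\nu$, on $m_{-j}$ or on the law $P_Z$ of $Z$.

We measure power at the smallest scale that an oracle can detect. Fix $\mu$, $P_Z$, a bounded function $f$, a noise level $\sigma>0$, and $h\in L^2(\mu\otimes P_Z)$ with $\E[h(\eps,Z)\mid Z]=0$. Let $P_{n,\Delta}$ be the distribution given by
\begin{equation}\label{eq:local}
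X^j=\wh\nu(Z)+\Delta(Z)+\eps,\qquad y=f(Z)+n^{-1/2}h(\eps,Z)+\sigma\xi,
\end{equation}
where $Z$, $\eps$ and $\xi\sim\mathcal N(0,1)$ are independent. Its TSI is $\|h\|^2/n$, with $\|\cdot\|$ the $L^2$ norm. Put $t_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. An oracle that knows $\nu$, $\mu$ and $f$ has optimal limiting power $\Phi(\|h\|/\sigma-t_\alpha)$, by the Neyman--Pearson lemma.

\begin{definition}[Rate-free test]\label{def:free}
A sequence $T=(T_n)$ of possibly randomized tests is \emph{rate-free} at level $\alpha\in(0,1)$ if, for every $K$,
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0(K,\delta)}\E_PT_n\le\alpha .
\]
Its \emph{guaranteed power} against \eqref{eq:local} is
\[
\mathrm{Pow}(T)=\inf_K\ \lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\Delta\in\mathcal D(K,\delta)}\E_{P_{n,\Delta}}T_n .
\]
\end{definition}

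By a diagonal argument, these are the worst limiting level and power over all error sequences $\delta_n\to0$, however slow.

\subsection{Related work}

With an exact sampler, the conditional randomization test is exact \citep{candes}. With a fitted one, the excess type-I error is bounded by a total variation distance between two laws of $n$ resampled values (\citealp{berrett}; \citealp[Theorem~5.1]{source}). For regular innovations this distance is typically of order $\sqrt n\,\delta$. For Semi-knockoffs, \citet{semi} conjecture from a double robustness argument that error control survives the estimation of the sampler.

Doubly robust tests require the product of the sampler's and the model's errors to be $o(n^{-1/2})$ \citep{shah,niu,lundborg}. Without further structure, this product is the minimax remainder for the expected conditional covariance \citep{bkw}. \citet{gu} improves it when the learner's hypothesis class is available, but rates are still needed. With no assumption at all, conditional independence can be tested neither uniformly \citep{shah} nor, with consistency against every alternative, pointwise \citep{sutherland}.

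The closest work concerns the coefficient of a partially linear model. \citet{mackey} discovered that second-order orthogonal moments exist only for non-Gaussian treatment noise. For independent non-Gaussian noise, \citet{jin} obtain remainders of order $\delta^r$ from cumulants, and they prove that the product rate is optimal for Gaussian noise. The special role of the Gaussian is thus their finding. For any fixed $r$, these methods still need polynomial rates.

The device we start from also has precedents. That zeros of a transform produce functions whose translates all have mean zero is classical, in the theory of mean-periodic functions \citep{schwartz} and of completeness \citep{dh}. Removing a nuisance with such functions is the principle of functional differencing \citep{bonhomme}. We also recall a recent working paper, for which we have no exact reference, that uses integrals around these zeros as ``contour instruments'' for the partially linear coefficient. We claim no priority for the device. What we add is the test for an unrestricted regression function, the proof that these zeros capture \emph{all} the available power, the cases where this power is the oracle's, and validity without any accuracy.

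\section{Visible importance}
\subsection{Functions that every sampler centers}

The moment generating function $M(\lambda)=\E e^{\lambda\eps}$ is entire. It is positive on the real line, but it may have complex zeros. If $M(\lambda)=0$, then
\begin{equation}\label{eq:zero}
\E\big[e^{\lambda R}\mid Z\big]=e^{\lambda\Delta(Z)}M(\lambda)=0,
\end{equation}
whatever the error $\Delta$. Differentiating in $\lambda$ gives the same conclusion for $R^ke^{\lambda R}$ when the zero has order larger than $k$. Under the null, such a function is exactly uncorrelated with $y$ given $Z$.

\begin{definition}[Visible importance]
Let $\V_L\subset L^2(\mu)$ be spanned by the real and imaginary parts of the functions $r\mapsto r^ke^{\lambda r}$, where $|\lambda|<L$ and $\lambda$ is a zero of $M$ of order larger than $k$. The \emph{visible space} $\V$ is the closure of $\bigcup_L\V_L$. For a function $h(\eps,Z)$, let $\Pi h$ and $\Pi_Lh$ be its projections onto $\V$ and $\V_L$ for each fixed $Z$. The \emph{visible importance} is
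\[
\psi_{\mathrm{vis}}=\|\Pi(m-m_{-j})\|^2\le\psi .
\]
\end{definition}

\subsection{How much is visible}

By \eqref{eq:zero}, $\V$ is contained in the space $L^2_0(\mu)$ of centered functions. Both extremes occur.

\begin{theorem}[Size of the visible space]\label{th:space}
Let $\mu$ be as in Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] If $\mu$ is Gaussian, then $\V=\{0\}$. Otherwise, the linear function $r\mapsto r$ has a nonzero projection onto $\V$.
\item[(ii)] Suppose that the support of $\mu$ is bounded, with extreme points $x_-<x_+$. Suppose also that, for some $c,\kappa>0$ and all small $u>0$, both $[x_-,x_-+u]$ and $[x_+-u,x_+]$ have mass at least $cu^\kappa$. Then $\V$ has codimension less than $\kappa/2$ in $L^2_0(\mu)$. In particular, if $\kappa\le2$, then $\psi_{\mathrm{vis}}=\psi$ for every regression function.
\end{enumerate}
\end{theorem}

The case $\kappa\le2$ covers the uniform, triangular and truncated Gaussian laws, and every law with finite support.

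\section{Spectral-CPI}

The zeros of $M$ are unknown, and the innovations are not observed. However, independence gives $M_R=M\,M_\Delta$, where $M_R$ and $M_\Delta$ are the moment generating functions of $R$ and $\Delta(Z)$. If $\Delta$ is small, then $M_\Delta$ does not vanish on a given disc. On this disc, the residuals and the innovations have \emph{exactly} the same zeros.

Contour integrals let us use these zeros without having to separate them. Fix $L>0$, let $\Gamma=\{|\lambda|=L\}$, and write $\I[F]=\frac1{2\pi i}\oint_\Gamma F(\lambda)\,d\lambda$. All integrands below satisfy $F(\bar\lambda)=\overline{F(\lambda)}$, so the integrals are real.

\begin{lemma}\label{lem:basis}
Suppose that $M$ has no zero on $\Gamma$ and $d$ zeros inside, counted with multiplicity. Then the functions $S_k(r)=\I[\lambda^ke^{\lambda r}/M(\lambda)]$, $0\le k<d$, span $\V_L$.
\end{lemma}

The test takes two inputs from the training stage. The first is a bounded guess $\wh f$ of $m_{-j}$, which may be $0$. The second is a polynomial $a(\lambda,z)=\sum_{k<d}c_k(z)\lambda^k$ with real coefficients and any degree, scaled so that $|a|\le1$ on $\Gamma$. It encodes the effect that we look for. Section~\ref{sec:power} derives it from a black-box model.

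\begin{definition}[Spectral-CPI]
Let $W_i(\lambda)=(y_i-\wh f(Z_i))\,a(\lambda,Z_i)$ and
\[
\wh M(\lambda)=\frac1n\sum_{i=1}^ne^{\lambda R_i},\qquad \wh A(\lambda)=\frac1n\sum_{i=1}^nW_i(\lambda)e^{\lambda R_i}.
\]
The Spectral-CPI and its variance estimate are
\[
\wh\theta=\I\big[\wh A/\wh M\big],\qquad \wh s^2=\frac1n\sum_{i=1}^n\wh\varphi_i^2,\qquad \wh\varphi_i=\I\Big[\big(W_i-\wh A/\wh M\big)e^{\lambda R_i}/\wh M\Big].
\]
With $\eta_n=1/\log n$, the test rejects if $\min_\Gamma|\wh M|\ge\eta_n$, $\wh s\ge\eta_n$ and $\sqrt n\,\wh\theta>t_\alpha\wh s$.
\end{definition}

To see the link with CPI, put $\wh S(r,z)=\I[a(\lambda,z)e^{\lambda r}/\wh M]$. Then $\wh\theta=n^{-1}\sum_i(y_i-\wh f(Z_i))\wh S(R_i,Z_i)$. By Cauchy's theorem, $\sum_l\wh S(R_l+t,z)=0$ for every shift $t$. Hence the quadratic-loss CPI of the predictor $\wh f+\wh S$, averaged over the $n$ residuals, equals $2\wh\theta$ plus a term that does not involve the output.

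\subsection{Type-I error}

\begin{theorem}[Validity]\label{th:level}
Let $|\wh f|\le K$ and $P\in\mathcal P_0(K,\infty)$. Suppose that $M_\Delta$ has no zero in $\{|\lambda|\le L\}$. This holds if $|\Delta|<\pi/(2L)$, or if
\[
\|\Delta\|\le\delta_0:=e^{-K^2L^2/2}/(2L).
\]
Then, for all $n\ge3$,
\[
P(\text{Spectral-CPI rejects})\le\alpha+Cn^{-1/4},
\]
where $C$ depends only on $K$, $L$ and $\alpha$. In particular, the test is rate-free.
\end{theorem}

The bound contains neither the sampler's error nor the model's. Both may stay bounded away from zero as $n$ grows.

\subsection{Asymptotic power}\label{sec:power}

\begin{proposition}\label{prop:power}
Consider \eqref{eq:local} with $\Delta_n\in\mathcal D(K,\delta_n)$ and $\delta_n\to0$. Suppose that $M$ has no zero on $\Gamma$, that $|\wh f_n|\le K$, and that $\|\wh f_n-f\|\to0$. Let $a_n$ have a fixed degree, with coefficients converging in $L^2(P_Z)$ to those of some $a$. If $S(r,z)=\I[a(\lambda,z)e^{\lambda r}/M]$ is nonzero in $L^2(\mu\otimes P_Z)$, then the power of Spectral-CPI tends to
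\[
\Phi\Big(\frac{\langle S,h\rangle}{\sigma\|S\|}-t_\alpha\Big).
\]
\end{proposition}

The best $S$ is proportional to $\Pi_Lh$. It can be obtained from a model $\wh m$ without knowing $\mu$. Take $n'$ held-out residuals $R'_l$, for which no label is needed. Define $d$ and $\wh S_k$ as in Lemma~\ref{lem:basis}, with their empirical moment generating function in place of $M$. For each $z$, let $c(z)$ be the least squares coefficients of the predictions $\wh m(\wh\nu(z)+R'_l,z)$ on $(\wh S_k(R'_l))_{k<d}$. Finally, rescale so that $\sup_{\Gamma,z}|a|=1$. If a step is undefined, take $a=0$.

\begin{corollary}[Black-box models]\label{cor:box}
Let $\Delta_n$, $\wh f_n$ and $\Gamma$ be as in Proposition~\ref{prop:power}. Let $\mu$ be atomless, $\Pi_Lh\ne0$ and $n'\to\infty$. Suppose that for some constants $\gamma_n>0$ and functions $e_n$,
\[
b_n(r,z)=\gamma_n\{\wh m_n(\wh\nu_n(z)+r,z)-e_n(z)\}
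\]
is $K$-Lipschitz in $r$, satisfies $|b_n(0,z)|\le K$, and tends to $h$ in $L^2(\mu\otimes P_Z)$. Then the power of the resulting test tends to $\Phi(\|\Pi_Lh\|/\sigma-t_\alpha)$.
\end{corollary}

The model only has to supply the shape of the effect. For a linear effect, $\wh m(x,z)=x$ is enough.

\section{Optimality and Inference without consistency}

Using the zeros of $M$ might look like one trick among many. Our main result shows that it exhausts what can be done.

\begin{theorem}[Optimal rate-free power]\label{th:main}
Let $\mu$ be any centered, nondegenerate, sub-Gaussian law, and let $P_Z$ be atomless. For every $f$, $\sigma$ and $h$ in \eqref{eq:local},
\[
\sup\big\{\mathrm{Pow}(T):\ T\text{ is rate-free at level }\alpha\big\}=\Phi\Big(\frac{\|\Pi h\|}{\sigma}-t_\alpha\Big).
\]
When $\Pi h\neq0$, the supremum is approached by Spectral-CPI tests as $L\to\infty$. Its value is unchanged if validity is only required over null distributions that have the given $\mu$ and $P_Z$ and satisfy $X^j\indep y\mid Z$ and $\sup|m_{-j}-f|\le\delta$.
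\end{theorem}

Since $\|\Pi h\|^2=n\psi_{\mathrm{vis}}$, the cost of having no rate is exactly the replacement of $\psi$ by $\psi_{\mathrm{vis}}$. By the last statement, it does not help to know the innovation law, or to assume that the model is consistent too. Theorem~\ref{th:space} now gives three conclusions.
\begin{itemize}
\item With a Gaussian innovation, no rate-free test has guaranteed power above $\alpha$, however large $\|h\|$ is. In this case, the double robustness of CPI has no counterpart for tests at the scale $\psi\asymp1/n$.
\item With any other sub-Gaussian innovation, linear effects are detected at the parametric rate.
\item With a bounded innovation and $\kappa\le2$, a consistent sampler gives the oracle power against every effect.
\end{itemize}

The idea of the converse is the following. If $g$ is orthogonal to $\V$, then $\E[g(\eps)e^{\lambda\eps}]$ is divisible by $M$ as an entire function. We turn the quotient into a function $q$ of the sampler's error, such that the effects $g(\eps)$ and $q(\Delta(Z))$ look the same given the residual. The first effect makes the feature important, and the second leaves it null.

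\paragraph{Dropping consistency.} The accuracy needed in Theorem~\ref{th:level} can often be checked on the residuals themselves. We only assume that the feature is not almost a function of the others, in the form $\mathrm{Var}(\eps)\ge v$ for a given $v>0$. Let $\mathcal K$ be the set of pairs $(\mu',\rho')$ of $K$-sub-Gaussian laws in which $\mu'$ is centered with variance at least $v$. Let $\wh P_R$ be the empirical law of the residuals and $\mathcal W_1$ the Wasserstein distance. With $\sup\emptyset=0$, put
\[
\wh\delta^{\,2}=\sup\Big\{\int t^2\,d\rho'(t):\ (\mu',\rho')\in\mathcal K,\ \mathcal W_1(\mu'*\rho',\wh P_R)\le n^{-1/4}\Big\}.
\]
The \emph{certified} test rejects if Spectral-CPI rejects and $\wh\delta\le\delta_0$. Recall that a law is \emph{indecomposable} if it is not the convolution of two nondegenerate laws.

\begin{theorem}[Validity with a wrong sampler and a wrong model]\label{th:free}
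Let $|\wh f|\le K$. The certified test has type-I error at most $\alpha+Cn^{-1/4}$ under every $P\in\mathcal P_0(K,\infty)$ with $\mathrm{Var}(\eps)\ge v$, where $C$ depends only on $K$, $L$ and $\alpha$. If $\mu$ is indecomposable, it has the limiting power given in Proposition~\ref{prop:power} and Corollary~\ref{cor:box}.
\end{theorem}

Here the accuracy of the learners affects only the power. The impossibility theorem of \citet{shah} therefore does not extend to this model, although $\nu$, $m_{-j}$ and $P_Z$ may be arbitrarily irregular. Two-point laws and the density proportional to $r^2e^{-r^2/2}$ are indecomposable \citep{lukacs}. Among all laws on $\mathbb R$, the indecomposable ones form a dense $G_\delta$ set \citep{prv}.

\section{Examples}

\paragraph{Uniform innovation.} On $[-1,1]$ we have $M(\lambda)=\sinh(\lambda)/\lambda$, so $\V$ is spanned by $\cos(\pi kr)$ and $\sin(\pi kr)$, $k\ge1$. Take $L$ slightly above $\pi$. Since $\E[\eps\sin\pi\eps]=1/\pi$, the first pair of zeros already captures a fraction $6/\pi^2\approx0.61$ of the importance of a linear effect. The test tolerates any error with $|\Delta|<\pi/(2L)\approx0.5$, while the innovation has standard deviation $0.58$.

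\paragraph{Gaussian mixture.} Let $\eps$ follow an equal mixture of $\mathcal N(-1,s^2)$ and $\mathcal N(1,s^2)$. Then $M(\lambda)=\cosh(\lambda)e^{s^2\lambda^2/2}$, so $\sin(\omega r)$ is visible for $\omega=\pi/2$. We have $\E[\eps\sin\omega\eps]=e^{-s^2\omega^2/2}$ and $\E\sin^2\omega\eps=(1+e^{-2s^2\omega^2})/2$. This one function captures a fraction
\[
\frac1{(1+s^2)\cosh(\pi^2s^2/4)}
\]
of the importance of a linear effect. This is about $0.67$ for $s=1/2$, and $0.08$ for $s=1$.

\section{Conclusion}

We asked what inference is possible when the residual sampler of CPI is only known to be consistent. The optimal local power is that of an oracle facing the \textbf{visible importance}, and Spectral-CPI approaches it. The visible importance ranges from nothing, for Gaussian innovations, to the full Total Sobol Index, for many bounded ones.

The results have limits. They rely on exact independence of the innovation and on sub-Gaussian tails. The optimal power refers to a given shape of effect, and does not include the cost of learning that shape. The tolerance $\delta_0$ shrinks as $L$ grows, and innovations close to a Gaussian need a large $L$. We have not studied the finite-sample behavior numerically.

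\appendix

\section{Notation Glossary}

\begin{tabular}{ll}
$\eps$, $\mu$ & Innovation and its law\\
$\Delta$, $R$ & Sampler error $\nu-\wh\nu$ and residual $\eps+\Delta(Z)$\\
$M$, $M_\Delta$, $M_R$ & Moment generating functions of $\eps$, $\Delta(Z)$ and $R$\\
$M_g$ & $\lambda\mapsto\E[g(\eps)e^{\lambda\eps}]$, an entire function for $g\in L^2(\mu)$\\
$\V$, $\Pi$ & Visible space and projection onto it\\
$\Gamma$, $\I[F]$ & Circle $|\lambda|=L$ and $(2\pi i)^{-1}\oint_\Gamma F$\\
$\log^+$ & $\max(\log,0)$
\end{tabular}

\section{Proofs on the visible space}
\subsection{A division lemma}

\begin{lemma}\label{lem:div}
Let $g\in L^2(\mu)$ be orthogonal to $\V$. Then $Q_g=M_g/M$ is entire and real on $\mathbb R$. If $\eps$ is $K$-sub-Gaussian, then $|Q_g(\lambda)|\le Ce^{9K^2|\lambda|^2}$. If $\eps$ is bounded, then $|Q_g(\lambda)|\le Ce^{C|\lambda|}$. Here $C$ depends on $g$ and $\mu$.
\end{lemma}

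\begin{proof}
At a zero $\lambda$ of $M$ of order larger than $k$, we have $M_g^{(k)}(\lambda)=\E[g(\eps)\eps^ke^{\lambda\eps}]=0$. Hence $Q_g$ is entire.

Let $\mathrm{av}$ denote the average over the circle of radius $2r$. Jensen's formula gives $\mathrm{av}\log|M|\ge\log M(0)=0$, so $\mathrm{av}\log^+(1/|M|)\le\mathrm{av}\log^+|M|$. The function $\log^+|Q_g|$ is subharmonic, and the Poisson kernel of this circle is at most $3$ on $|\lambda|\le r$. Therefore
\[
\max_{|\lambda|\le r}\log^+|Q_g|\le3\,\mathrm{av}\log^+|M_g|+3\,\mathrm{av}\log^+|M| .
\]
On that circle, \eqref{eq:subg} and Cauchy--Schwarz give $|M|\le2e^{K^2r^2}$ and $|M_g|\le\sqrt2\|g\|e^{2K^2r^2}$. If $\eps$ is bounded, both are at most $Ce^{Cr}$. The two bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{th:space}}

\paragraph{Part (i).} A Gaussian $M$ has no zero, so $\V=\{0\}$. Conversely, suppose that $M$ has no zero. Then $\log M$ is entire, with real part at most $\log2+K^2|\lambda|^2/4$. By the Borel--Carath\'eodory inequality it is a polynomial of degree at most two, and $\mu$ is Gaussian. Hence, for non-Gaussian $\mu$, there is a zero $\lambda$ of some finite order $k\ge1$. The real and imaginary parts of $r^{k-1}e^{\lambda r}$ belong to $\V$, and $\E[\eps\cdot\eps^{k-1}e^{\lambda\eps}]=M^{(k)}(\lambda)\ne0$.

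\paragraph{Part (ii).} Let $g\perp\V$. We show that $Q_g$ is a polynomial of degree less than $\kappa/2$. This is enough: the map $g\mapsto Q_g$ is linear and injective, and $Q_g(0)=\E g(\eps)$ vanishes for centered $g$.

\emph{Growth on the real line.} For large $t>0$, the edge condition with $u=1/t$ gives
\begin{equation}\label{eq:edge}
M(t)\ge c\,e^{-1}t^{-\kappa}e^{tx_+}.
\end{equation}
Also $M(2t)\le e^{tx_+}M(t)$. For fixed $u>0$, Cauchy--Schwarz then yields
\[
|Q_g(t)|\le\|g\mathbf 1_{\{\eps>x_+-u\}}\|\Big(\frac{e^{tx_+}}{M(t)}\Big)^{1/2}+\|g\|\frac{e^{t(x_+-u)}}{M(t)} .
\]
The last term tends to $0$ by \eqref{eq:edge}. If $x_+$ is an atom, the first term is bounded. Otherwise $\|g\mathbf 1_{\{\eps>x_+-u\}}\|\to0$ as $u\to0$. In both cases $Q_g(t)=o(|t|^{\kappa/2})$ as $t\to+\infty$. The left edge gives the same bound as $t\to-\infty$.

\emph{Growth in the plane.} The function $w(\lambda)=-\log|e^{-x_+\lambda}M(\lambda)|$ is superharmonic. For $\mathrm{Re}\,\lambda\ge0$ we have $w\ge0$ and $|e^{-x_+\lambda}M_g(\lambda)|\le\|g\|$, so that $\log^+|Q_g|\le\log^+\|g\|+w$. The average of $w$ over the disc $\{|\lambda-t|<t\}$ is at most $w(t)$, which is $O(\log t)$ by \eqref{eq:edge}. Thus the integral of $\log^+|Q_g|$ over this disc is $O(t^2\log t)$. By symmetry, the same holds for the disc $\{|\lambda+t|<t\}$.

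A point with $|\lambda|\le r\le t$ that lies in neither disc satisfies $|\cos\arg\lambda|\le r/(2t)$. These points have area $O(r^3/t)$, and $\log^+|Q_g|=O(r)$ on them by Lemma~\ref{lem:div}. So the average of $\log^+|Q_g|$ over $\{|\lambda|\le r\}$ is
\[
O\big(t^2r^{-2}\log t+r^2/t\big)=O(r^{2/3}\log r)\qquad\text{for }t=r^{4/3}.
\]
By subharmonicity, the maximum over $\{|\lambda|\le r/2\}$ is at most four times this average. Hence $Q_g$ has order less than one.

\emph{Conclusion.} Let $k\ge\kappa/2$ be an integer. The function $Q_g(\lambda)/(\lambda+i)^k$ is bounded on $\mathbb R$ and has order less than one in the upper half-plane. By the Phragm\'en--Lindel\"of principle it is bounded there. The same argument applies to $Q_g(\lambda)/(\lambda-i)^k$ in the lower half-plane. By Liouville's theorem $Q_g$ is a polynomial, and its growth on the real line shows that its degree is less than $\kappa/2$.\qed

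\section{Proofs on Spectral-CPI}
\subsection{Proof of Lemma~\ref{lem:basis}}

Let $H$ be a polynomial of degree less than $d$. If the principal part of $H/M$ at a zero $\lambda_0$ is $\sum_lb_l(\lambda-\lambda_0)^{-l-1}$, then this zero contributes $\sum_lb_lr^le^{\lambda_0r}/l!$ to $\I[He^{\lambda r}/M]$. So $H\mapsto\I[He^{\lambda r}/M]$ maps into the complex span of the $d$ functions that define $\V_L$. These functions are linearly independent on $\mathbb R$. If the image of $H$ is zero, then $H/M$ has no pole in the disc, so $H$ has $d$ zeros and vanishes. The map is therefore a bijection. The $S_k$ are real, so their real span is $\V_L$.\qed

\subsection{Proof of Theorem~\ref{th:level}}

\paragraph{The sufficient conditions.} Let $|\lambda|\le L$. If $|\Delta|<\pi/(2L)$, then $\mathrm{Re}\,e^{\lambda\Delta}>0$, so $M_\Delta(\lambda)\neq0$. If $\|\Delta\|\le\delta_0$, then \eqref{eq:subg} and Cauchy--Schwarz give
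\begin{equation}\label{eq:MD}
|M_\Delta(\lambda)-1|\le L\,\E\big[|\Delta|e^{L|\Delta|}\big]\le\sqrt2\,Le^{K^2L^2/2}\|\Delta\|<1 .
\end{equation}

\paragraph{A good event.} We write $\lesssim$ for an inequality up to a factor $C(\log n)^C$, where $C$ depends only on $K,L,\alpha$. We may assume that $n$ exceeds such a constant. Let $A=\E\wh A$ and $U_i=(1+|y_i-\wh f(Z_i)|)e^{2L|R_i|}$. Cauchy--Schwarz and \eqref{eq:subg} give $\E U_i^4\le C$.

Hence $\E|\wh M-M_R|^4\le Cn^{-2}$ at each point of $|\lambda|=2L$, and $\E|\wh A-A|^4\le Cn^{-2}$ at each point of $\Gamma$. By Cauchy's formula, $\sup_\Gamma|\wh M-M_R|$ is at most twice the average of $|\wh M-M_R|$ over $|\lambda|=2L$. Let $\mathcal E$ be the event on which
\[
\sup_\Gamma|\wh M-M_R|\le n^{-2/5},\qquad \mathrm{av}_\Gamma|\wh A-A|\le n^{-2/5},\qquad \frac1n\sum_iU_i^2\le\E U_1^2+1 .
\]
Jensen's and Markov's inequalities give $P(\mathcal E^c)\le Cn^{-2/5}$. If $\min_\Gamma|M_R|<\eta_n/2$, the test does not reject on $\mathcal E$, and we are done. Assume from now on that $\min_\Gamma|M_R|\ge\eta_n/2$. Then $\min_\Gamma|\wh M|\ge\eta_n/4$ on $\mathcal E$.

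\paragraph{The target is exactly zero.} Under the null, $\E[y\mid X^j,Z]=m_{-j}(Z)$. Since $\eps\indep Z$,
\[
A(\lambda)=M(\lambda)N(\lambda),\qquad N(\lambda)=\E\big[(m_{-j}-\wh f)(Z)\,a(\lambda,Z)\,e^{\lambda\Delta(Z)}\big],
\]
and $N$ is entire. On $\Gamma$, the ratio $B=A/M_R$ therefore equals $N/M_\Delta$, which is analytic on a neighborhood of the closed disc. Cauchy's theorem gives $\I[B]=0$.

\paragraph{Linearization.} Let $\varphi_i=\I[(W_i-B)e^{\lambda R_i}/M_R]$. These variables are i.i.d.\ and centered, and $|\varphi_i|\lesssim U_i$. We use the identity
\[
\frac{\wh A}{\wh M}-B=\frac{\wh A-B\wh M}{M_R}+\frac{(\wh A-B\wh M)(M_R-\wh M)}{\wh MM_R},
\]
in which $\wh A-B\wh M=(\wh A-A)-B(\wh M-M_R)$. Integrating it shows that, on $\mathcal E$,
\begin{equation}\label{eq:lin}
\Big|\sqrt n\,\wh\theta-\frac1{\sqrt n}\sum_i\varphi_i\Big|\lesssim n^{1/2-4/5}=n^{-3/10}.
\end{equation}
On $\mathcal E$ we also have $|\wh\varphi_i-\varphi_i|\lesssim n^{-2/5}U_i$, so $|\wh s^2-n^{-1}\sum_i\varphi_i^2|\lesssim n^{-2/5}$. Put $s^2=\E\varphi_1^2$. By Chebyshev's inequality, outside an event of probability $\lesssim n^{-1/3}$, both \eqref{eq:lin} and
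\begin{equation}\label{eq:var}
|\wh s^2-s^2|\lesssim n^{-1/3}
\end{equation}
hold.

\paragraph{Conclusion.} If $s<\eta_n/2$, then \eqref{eq:var} gives $\wh s<\eta_n$, and the test does not reject. Otherwise $|\wh s-s|\lesssim n^{-1/3}$, and a rejection implies $n^{-1/2}\sum_i\varphi_i/s>t_\alpha-r_n$ for a deterministic $r_n\lesssim n^{-3/10}$. By the Berry--Esseen theorem, this has probability at most $\alpha+r_n+C\,\E|\varphi_1|^3/(s^3\sqrt n)$. The total excess over $\alpha$ is $\lesssim n^{-3/10}$, hence at most $Cn^{-1/4}$.\qed

\subsection{Proof of Proposition~\ref{prop:power}}

First replace $h$ by $0$ in \eqref{eq:local}. This gives null distributions to which the previous proof applies for large $n$. By \eqref{eq:MD}, $M_R\to M$ uniformly on $\Gamma$. Moreover $\sup_\Gamma|A|\le C\|f-\wh f_n\|\to0$. Hence
\[
\varphi_1=\big((f-\wh f_n)(Z_1)+\sigma\xi_1\big)\,\I\big[a_ne^{\lambda R_1}/M_R\big]-\I\big[Be^{\lambda R_1}/M_R\big]
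\]
tends to $\sigma\xi_1S(\eps_1,Z_1)$ in probability. Its fourth moment is bounded, so the convergence also holds in $L^2$. Both variables are centered. By \eqref{eq:lin} and \eqref{eq:var}, the first two conditions of the test hold with probability tending to one, and
\[
\frac{\sqrt n\,\wh\theta}{\wh s}=\frac1{\sqrt n\,\|S\|}\sum_i\xi_iS(\eps_i,Z_i)+o_P(1).
\]
The log-likelihood ratio of \eqref{eq:local} with respect to this null is
\[
\frac1{\sigma\sqrt n}\sum_i\xi_ih(\eps_i,Z_i)-\frac{\|h\|^2}{2\sigma^2}+o_P(1).
\]
By contiguity and Le Cam's third lemma, under \eqref{eq:local} the two conditions still hold with probability tending to one, and $\sqrt n\,\wh\theta/\wh s$ converges in law to $\mathcal N(\langle S,h\rangle/(\sigma\|S\|),1)$.\qed

\subsection{Proof of Corollary~\ref{cor:box}}

The held-out empirical moment generating function tends to $M$ uniformly on $\Gamma$, in probability. By Rouch\'e's theorem it has the correct number $d$ of zeros with probability tending to one. Also $|\wh S_k(r)-S_k(r)|\le o_P(1)e^{L|r|}$, uniformly in $r$.

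Consider the cross moment $(n')^{-1}\sum_l\wh S_k(R'_l)b_n(R'_l,z)$, and note that $|b_n(r,z)|\le K(1+|r|)$. We make four replacements in turn.
\begin{itemize}
\item Replacing $\wh S_k$ by $S_k$ costs $o_P(1)$, uniformly in $z$.
\item Replacing the average by its expectation costs $O(1/n')$ in mean square, for each $z$.
\item Replacing $R'$ by $\eps$ costs $O(\delta_n)$, by the Lipschitz condition and $|S_k(r)|+|S_k'(r)|\le Ce^{L|r|}$.
\item Replacing $b_n$ by $h$ costs $o(1)$ in $L^2(P_Z)$.
\end{itemize}
So the cross moment tends to $\E[S_k(\eps)h(\eps,z)]$ in $L^2(P_Z)$, in probability. With probability tending to one it is bounded by a constant, uniformly in $z$. In the same way, the Gram matrix tends to $(\E[S_k(\eps)S_l(\eps)])_{k,l}$. This matrix is invertible, because a nonzero combination of the $S_k$ has countably many zeros and $\mu$ is atomless.

The least squares coefficients of $b_n$ are therefore bounded and tend to those of $\Pi_Lh$. The term $e_n(z)$ does not affect them, since each $\wh S_k$ has empirical mean $\I[\lambda^k]=0$. The factor $\gamma_n$ disappears in the rescaling. The rescaling factor for $b_n$ stays in a compact subset of $(0,\infty)$ with probability tending to one.

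Pass to a subsequence along which these statements hold almost surely, and condition on the held-out residuals. Proposition~\ref{prop:power} applies along any further subsequence on which the rescaling factor converges, with $S$ a positive multiple of $\Pi_Lh$. The limit is always $\Phi(\|\Pi_Lh\|/\sigma-t_\alpha)$, and dominated convergence concludes.\qed

\section{Proof of Theorem~\ref{th:main} (Optimal rate-free power)}

\subsection{Attainability}

If $\Pi h=0$, reject at random with probability $\alpha$. Otherwise, consider the functions $S=\sum_{k<d}c_k(z)S_k(r)$ with bounded $c_k$, for all $L$ such that $M$ has no zero on $\Gamma$. By Lemma~\ref{lem:basis}, they are dense in the range of $\Pi$. So $\langle S,h\rangle/\|S\|$ can be made arbitrarily close to $\|\Pi h\|$. Rescale the $c_k$ so that $|a|\le1$, and take $\wh f=f$ or any uniformly bounded consistent estimate. The test is rate-free by Theorem~\ref{th:level}. Proposition~\ref{prop:power} holds along every sequence $\delta_n\to0$, so it gives the guaranteed power.

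\subsection{Hidden effects can be imitated by the sampler's error}

Let $\eps$ be $K$-sub-Gaussian. Put $\tau=8K$, and let $G\sim\mathcal N(0,\tau^2)$ be independent of $\eps$.

\begin{lemma}\label{lem:gauss}
For every $g\perp\V$ and every real polynomial $H$, there is a function $q$ with $\E q(G)^2<\infty$ and
\[
\E[g(\eps)H(G)\mid\eps+G]=\E[q(G)\mid\eps+G].
\]
\end{lemma}

\begin{proof}
The orthonormal Hermite polynomials $H_k$ satisfy
\[
\E[H_k(G/\tau)e^{\lambda G}]=e^{\tau^2\lambda^2/2}(\tau\lambda)^k/\sqrt{k!}.
\]
Hence $\E[H(G)e^{\lambda G}]=e^{\tau^2\lambda^2/2}\widetilde H(\lambda)$ for a real polynomial $\widetilde H$. By Lemma~\ref{lem:div}, $F=Q_g\widetilde H$ is entire, with real Taylor coefficients $F_k$, and $|F(\lambda)|\le Ce^{10K^2|\lambda|^2}$. Cauchy's estimate on the circle $|\lambda|^2=k/(20K^2)$ gives $F_k^2\le C^2(20eK^2/k)^k$ for $k\ge1$. Since $k!\le k^k$ and $20e<64$,
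\[
\sum_kF_k^2\,k!\,\tau^{-2k}<\infty .
\]
So $q(t)=\sum_kF_k\sqrt{k!}\,\tau^{-k}H_k(t/\tau)$ is square integrable, and $\E[q(G)e^{\lambda G}]=e^{\tau^2\lambda^2/2}F(\lambda)$. Multiplying by $M(\lambda)$ gives
\[
\E\big[q(G)e^{\lambda(\eps+G)}\big]=M_g(\lambda)\,\E\big[H(G)e^{\lambda G}\big]=\E\big[g(\eps)H(G)e^{\lambda(\eps+G)}\big].
\]
Uniqueness of the Fourier transform proves the claim.
\end{proof}

The variable $G$ is too large to be the error of a consistent sampler. The next lemma shows that it is enough for it to occur with small probability. For $u\in(0,1)$, let
\[
\rho_u=(1-u)\,\mathcal N(0,u\tau^2)+u\,\mathcal N(0,\tau^2).
\]
If $D\sim\rho_u$, then $\E D^2<2u\tau^2$ and $\E e^{D^2/(2\tau)^2}\le\sqrt2$.

\begin{lemma}\label{lem:mimic}
Let $D\sim\rho_u$, $\eps$ and $Z$ be independent, and let $g\in L^2(\mu\otimes P_Z)$ satisfy $\Pi g=0$. For every $\eta>0$ there is a bounded function $q$ such that
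\[
\big\|\E[g(\eps,Z)-q(D,Z)\mid\eps+D,Z]\big\|\le\eta .
\]
\end{lemma}

\begin{proof}
The function $g$ is an $L^2$ limit of finite sums $\sum_lg_l(\eps)b_l(Z)$ with $g_l\perp\V$. Conditional expectation is a contraction, and $Z\indep(\eps,D)$. So it is enough to treat a function $g(\eps)$ with $g\perp\V$, and to find a square integrable $q(D)$. The resulting sum can then be truncated.

We must show that $\E[g(\eps)\mid\eps+D]$ lies in the closure of the subspace $\{\E[q(D)\mid\eps+D]:q\in L^2(\rho_u)\}$. Let $w(\eps+D)\in L^2$ be orthogonal to this subspace. Then $\E w(\eps+t)=0$ for $\rho_u$-almost every $t$, hence for Lebesgue-almost every $t$.

Put $V(t)=\E[g(\eps)w(\eps+t)]$. Since $\rho_u\ge u\,\mathcal N(0,\tau^2)$, the variable $w(\eps+G)$ is square integrable. By Cauchy--Schwarz, so is $V(G)$. For a polynomial $H$, and $q$ given by Lemma~\ref{lem:gauss},
\[
\E[V(G)H(G)]=\E[w(\eps+G)g(\eps)H(G)]=\E[w(\eps+G)q(G)]=0,
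\]
where the last step conditions on $G$. Polynomials are dense in Gaussian $L^2$, so $V=0$ almost everywhere. Therefore $\E[w(\eps+D)g(\eps)]=\int V\,d\rho_u=0$, as required.
\end{proof}

\subsection{The upper bound on the power}

Let $T$ be rate-free, possibly only over the smaller null class of the theorem. Put $K_*=\max(2\tau,\sup|f|+1+2\sigma)$ and fix $\alpha'\in(\alpha,1)$. Take $\delta$ small enough that the limiting worst-case level over this class, with parameters $(K_*,\delta)$, is at most $\alpha'$. Choose $u$ with $2u\tau^2\le\delta^2$. Fix $\eta>0$, and let $q$ be given by Lemma~\ref{lem:mimic} for $g=h-\Pi h$.

\paragraph{Two ideal distributions.} Let $Z$, $\eps$, $\xi$ and $D\sim\rho_u$ be independent. For a square integrable $w(\eps,D,Z)$, let $\bar P_{n,w}$ be the law of $(X^j,Z,y)$ when
\[
X^j=\wh\nu(Z)+D+\eps,\qquad y=f(Z)+n^{-1/2}w+\sigma\xi .
\]
We use $w=h(\eps,Z)$ and $w=q(D,Z)$.

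\paragraph{They are limits of mixtures of admissible distributions.} Fix $n$ so large that $n^{-1/2}\sup|q|\le\min(1,\delta)$. As $P_Z$ is atomless, we can split the range of $Z$ into $N$ cells of mass $1/N$. Draw a random function $\Delta$ that is constant on each cell, with i.i.d.\ values of law $\rho_u$. By the law of large numbers, $\Delta\in\mathcal D(K_*,\delta)$ with probability tending to one as $N\to\infty$.

Given such a $\Delta$, consider the alternative $P_{n,\Delta}$, and the distribution with the same inputs and output
\[
y=f(Z)+n^{-1/2}q(\Delta(Z),Z)+\sigma\xi .
\]
The latter belongs to $\mathcal P_0(K_*,\delta)$. It has the given $\mu$ and $P_Z$, and satisfies $X^j\indep y\mid Z$ and $\sup|m_{-j}-f|\le\delta$.

With probability at least $1-n^2/N$, the points $Z_1,\dots,Z_n$ fall into distinct cells. Given such points, the values $\Delta(Z_i)$ are i.i.d.\ with law $\rho_u$. So, after averaging over $\Delta$, the two laws of the sample are within $n^2/N$ of $\bar P_{n,h}^{\otimes n}$ and $\bar P_{n,q}^{\otimes n}$ in total variation. Letting $N\to\infty$ for each $n$, we obtain
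\begin{equation}\label{eq:reduce}
\limsup_n\E_{\bar P_{n,q}}T_n\le\alpha',\qquad \inf_{\Delta\in\mathcal D(K_*,\delta)}\E_{P_{n,\Delta}}T_n\le\E_{\bar P_{n,h}}T_n .
\end{equation}

\paragraph{Testing between them.} We use two standard facts \citep[Lemmas~25.34 and~25.14]{vdv}. First, if a path of distributions is differentiable in quadratic mean, then so is its image under a measurable map, and the new score is the conditional expectation of the old one. Second, along such a path with score $\ell$, the log-likelihood ratio of $n$ observations at parameter $n^{-1/2}$ is $n^{-1/2}\sum_i\ell_i-\|\ell\|^2/2+o_P(1)$.

The path $y=f(Z)+tw+\sigma\xi$ for the full vector $(\eps,D,Z,y)$ is a Gaussian shift, with score $\xi w/\sigma$ at $t=0$. The observation is equivalent to $(\eps+D,Z,y)$. Its score is therefore $\ell_w=\xi\,\E[w\mid\eps+D,Z]/\sigma$. Subtract the expansions for $w=h$ and $w=q$, and apply Le Cam's third lemma. The log-likelihood ratio of $\bar P_{n,h}^{\otimes n}$ to $\bar P_{n,q}^{\otimes n}$ converges under the latter to $\mathcal N(-b^2/2,b^2)$, where
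\[
b=\|\ell_h-\ell_q\|=\frac{\|\E[\Pi h+g-q\mid\eps+D,Z]\|}{\sigma}\le\frac{\|\Pi h\|+\eta}{\sigma}.
\]
The Neyman--Pearson lemma and \eqref{eq:reduce} now give
\[
\limsup_n\ \inf_{\Delta\in\mathcal D(K_*,\delta)}\E_{P_{n,\Delta}}T_n\le\Phi\Big(\frac{\|\Pi h\|+\eta}{\sigma}-t_{\alpha'}\Big).
\]
Let $\eta\to0$, then $\delta\to0$, and finally $\alpha'\downarrow\alpha$.\qed

\section{Proof of Theorem~\ref{th:free}}

\paragraph{Level.} If $\|\Delta\|\le\delta_0$, apply Theorem~\ref{th:level}. Suppose now that $\|\Delta\|>\delta_0$, and let $\rho$ be the law of $\Delta(Z)$. Then $(\mu,\rho)\in\mathcal K$, and $R$ has law $\mu*\rho$. With $F_R$ its distribution function,
\[
\E\,\mathcal W_1(\wh P_R,\mu*\rho)\le n^{-1/2}\int\sqrt{F_R(1-F_R)}\le Cn^{-1/2}.
\]
By Markov's inequality, $(\mu,\rho)$ is feasible in the definition of $\wh\delta$ with probability at least $1-Cn^{-1/4}$. In that case $\wh\delta>\delta_0$, and the test does not reject.

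\paragraph{Power.} It is enough to show that $\wh\delta\to0$ in probability. Since $\|\Delta_n\|\to0$, we have $\mathcal W_1(\wh P_R,\mu)\to0$ in probability. It therefore suffices to prove the following: if $(\mu'_k,\rho'_k)\in\mathcal K$ and $\mu'_k*\rho'_k\to\mu$ weakly, then $\int t^2\,d\rho'_k\to0$.

The $K$-sub-Gaussian laws form a weakly compact set on which all moments are continuous. So $\mathcal K$ is compact, and any limit point $(\mu',\rho')$ of the sequence satisfies $\mu'*\rho'=\mu$. The law $\mu'$ has variance at least $v$ and $\mu$ is indecomposable, so $\rho'$ is a point mass. It is located at $0$, because $\mu$ and $\mu'$ are centered. The second moments thus tend to $0$.\qed

\end{document}
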